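# Ergodic Rates of Line Search beyond Second-Order Algorithms

Claude

*Autonomous unpublished manuscript*

A line search that compares each new function value with a single earlier one cannot have an ergodic convergence rate below 1/2. We remove this restriction and admit every deterministic algorithm. The rate is counted per evaluation, and must hold for almost every $x^*$ and for all functions of a given class that are minimised at $x^*$. For symmetric unimodal functions no algorithm has a rate below 1/3, while a "silver section" algorithm reaches 0.4243. The latter rate can also be achieved when the symmetry is only local. The exact optimum between these two numbers is left open. For unimodal functions whose asymmetry varies slowly with the scale, the optimal rate is exactly 1/2. For arbitrary unimodal functions it is that of the Golden Section.

## 1. Line search and ergodic rates

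Kiefer (1953) showed that, in the worst case, a deterministic search for the minimum of a unimodal function cannot converge at a better rate than the Golden Section rate $\lambda=(\sqrt5-1)/2$. Pronzato, Wynn and Zhigljavsky (1995) considered instead the *ergodic* rate, which is observed for almost all positions of the minimiser. Their theorem concerns *second-order* algorithms, in which each new value is compared with the best previous one. It states that a rate below $1/2$ is possible only on a null set, even if the function is known to be symmetric. Wynn and Zhigljavsky (1995) attained $1/2$ for functions that are quadratic at $x^*$ up to a remainder $O(|x-x^*|^{2+\beta})$, $\beta>0$. The theory is developed further in Pronzato, Wynn and Zhigljavsky (2000).

The bound comes from counting the $2^N$ outcomes of $N$ comparisons. Comparisons are also the unit of cost in recent work such as Scheinberg and Xiong (2026). When the cost lies in the evaluations, all $N$ values may be ranked, and counting the $N!$ rankings gives no positive lower bound on the rate. Teytaud and Gelly (2006) showed that rankings do yield superlinear convergence for certain families of functions. We ask what replaces $1/2$ for unrestricted line search.

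*Classes of functions.*

A function $f:\mathbb R\to\mathbb R$ is *unimodal*, with minimiser $x^*\in[0,1]$, if it decreases strictly on $(-\infty,x^*]$ and increases strictly on $[x^*,\infty)$. For $\ell>0$, the difference $f(a+\ell)-f(a)$ is negative for $a\le x^*-\ell$, positive for $a\ge x^*$, and strictly increasing in between. It therefore changes sign at a single point $a=x^*-\kappa(\ell)\ell$, with $\kappa(\ell)\in[0,1]$. For $b=a+\ell$ this gives

$$f(a)<f(b)\ \Rightarrow\ x^*\le a+\kappa(\ell)\ell,\qquad f(a)\ge f(b)\ \Rightarrow\ x^*\ge a+\kappa(\ell)\ell. \tag{1}$$

Let $\mathcal U$ be the class of all unimodal functions. We use three subclasses $\mathcal S\subset\mathcal S_{\rm loc}\subset\mathcal V$.

- $\mathcal S$ consists of the *symmetric* functions, for which $f(x^*-t)=f(x^*+t)$ and so $\kappa\equiv1/2$.
- $\mathcal S_{\rm loc}$ consists of the *locally symmetric* functions, for which $\kappa(\ell)\to1/2$ as $\ell\to0$.
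- $\mathcal V$ consists of the functions with *slowly varying asymmetry*, for which $\sup_{1\le t\le2}|\kappa(t\ell)-\kappa(\ell)|\to0$ as $\ell\to0$.

No speed of convergence is assumed. Suppose for example that $f(x^*\pm t)-f(x^*)\sim c_\pm t^{\gamma_\pm}$ as $t\downarrow0$, with positive constants. Then $\kappa$ has a limit, so $f\in\mathcal V$. If $c_+=c_-$ and $\gamma_+=\gamma_-$, in particular if $f''(x^*)>0$, then $f\in\mathcal S_{\rm loc}$.

*Optimal rates.*

An *algorithm* is any deterministic rule that chooses each evaluation point in $\mathbb R$ from the values already observed, and returns an estimate $\hat x_N$ after $N$ evaluations. Put $\Delta_N=|\hat x_N-x^*|$. For a class $\mathcal C$, let $r(\mathcal C)$ be the infimum of the numbers $r$ for which some algorithm satisfies, for almost every $x^*$,

$$\limsup_{N\to\infty}\Delta_N^{1/N}\le r\quad\text{for all } f\in\mathcal C \text{ with minimiser } x^*.$$

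Our classes are invariant under increasing transformations of the values, so the smoothness needed by interpolation methods is not available. Define

$$s=\sqrt2-1,\qquad \rho=\frac{(1+s^2)\log(1/s)+s^2\log2}{1+2s^2}\simeq0.8573. \tag{2}$$

THEOREM 1:

$$\tfrac13\le r(\mathcal S)\le r(\mathcal S_{\rm loc})\le e^{-\rho}\simeq0.4243,\qquad r(\mathcal V)=\tfrac12,\qquad r(\mathcal U)=\lambda .$$

The upper bounds are proved in Sections 2 and 3, and the lower bounds in Sections 4 and 5. The last equality is a continuous counterpart of the Kraft inequality of Goldstein and Reingold (1993) for discrete unimodal search. We do not determine $r(\mathcal S)$ exactly.

We shall use the strong law for martingales, see Hall and Heyde (1980), in the following form. If $X_n$ is $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$, and $\sum_n \mathrm E X_n^2/n^2<\infty$, then

$$\frac1N\sum_{n\le N}\big(X_n-\mathrm E[X_n\mid\mathcal F_n]\big)\to0\quad\text{almost surely.} \tag{3}$$

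## 2. The silver section algorithm

Let $f$ be symmetric. A comparison of two points shows on which side of their midpoint $x^*$ lies. We call a midpoint inside the uncertainty interval a *cut*. With two stored values, one evaluation can make two cuts.

The algorithm has three states. In Table 1 the current interval has been renormalised to $[0,1]$, with a reflection when needed. Note that $s^2+2s=1$.

| state | stored points | new point | subintervals | next states |
|---|---|---|---|---|
| A | $-s,\ s$ | $s+2s^2$ | $[0,s^2],\ [s^2,1-s],\ [1-s,1]$ | B, A, A |
| B | none | $(1-s)/2$ | $[0,1]$ | C |
| C | $(1-s)/2$ | $(1+s)/2$ | $[0,\frac12],\ [\frac12,1]$ | A, A |

TABLE 1. The silver section algorithm

State A requires two stored points placed symmetrically about an endpoint of the interval, each at a distance of $s$ times its length. After a step from A, the points $s$ and $s+2s^2$ lie at distance $s^2$ from $1-s$, and both subintervals ending there have length $s$. After a step from C, the two points lie at distance $s/2$ from $1/2$. The transitions in the table are therefore valid.

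Start in state B with $I_0=[0,1]$, and let $I_t$ be the interval containing $x^*$ after $t$ steps. If $x^*$ is uniformly distributed, it is uniform on $I_t$ given the past. The states thus form a Markov chain, which moves from A to A with probability $2s$ and from A to B with probability $s^2$. The stationary probabilities of A, B, C are proportional to $1,s^2,s^2$.

The mean of $\log(|I_t|/|I_{t+1}|)$ is $0$ in state B and $\log2$ in state C. In state A it is

$$2s\log(1/s)+s^2\log(1/s^2)=(1+s^2)\log(1/s).$$

The ergodic theorem for finite chains now gives

$$|I_t|^{1/t}\to e^{-\rho}\quad\text{for almost every } x^*. \tag{4}$$

## 3. Further algorithms: relaxing the symmetry

Following Wynn and Zhigljavsky (1995), we proceed optimistically, check the result from time to time, and go back after a mistake. Since nothing is known about the speed at which $\kappa$ settles, the checks have to be spaced adaptively.

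*A schedule for the checks.*

The search is divided into *blocks*, each ending in success or failure. A block has a *level* $n\ge1$ and a *size* $n^2$. The first level is 1. The level rises by one after $n$ consecutive successes at level $n$. It falls by one after a failure, unless it is already 1. Let $T$ be the total size of the completed blocks.

LEMMA 1: Suppose that, for each $n$, the number of failures at level $n$ is $o(T)$. Then the sum of the levels of the completed blocks, the total size of the failed blocks, and the size of the current block are all $o(T)$.

*Proof.* Fix $m\ge1$. In a stretch with no failure at a level $\le m+1$, at most $m^2$ blocks have level $\le m$. The blocks of level $\le m$ therefore number $o(T)$. The levels of the other blocks add up to at most $T/m$.

Each failure at a level $n>m$ can be matched with its own earlier rise from $n-1$ to $n$. That rise required successes of total size $(n-1)^3\ge mn^2/4$. Hence the failed blocks have total size at most $4T/m+o(T)$. As $m$ is arbitrary, the first two assertions follow. The third holds because level $n$ is reached only when $T\ge(n-1)^3$. □

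*Locally symmetric functions.*

The next two algorithms return an interval, of length $L_N$, which contains $x^*$ for every unimodal $f$. Any point of it serves as $\hat x_N$.

THEOREM 2: There is an algorithm, which only compares each new value with at most two stored ones, such that $L_N^{1/N}\to e^{-\rho}$ for almost every $x^*$ and all $f\in\mathcal S_{\rm loc}$ with minimiser $x^*$.

*Proof.* The intervals $I_t$ of Section 2 depend on $x^*$ alone. We shall identify $I_T$ with $T+o(T)$ evaluations, and (4) then gives the result. We exclude the countably many $x^*$ that are endpoints of such intervals.

A *sure test* at $q$, with width $w$, compares $f(q-w)$ and $f(q+w)$ with $f(q)$. If one of them is smaller than $f(q)$, then $x^*$ is on that side of $q$. Otherwise we halve $w$ and repeat. The test stops whenever $q\ne x^*$, and costs three evaluations if $w\le|q-x^*|$.

A block of level $n$ starts from the known interval $I_T$. It re-evaluates the stored points and makes $n^2$ steps of Table 1 as though $f$ were symmetric, resolving inconsistent comparisons arbitrarily. This gives a guess for $I_{T+n^2}$. Both endpoints of the guess undergo sure tests with $w=7^{-(T+n^2)}$, and the block succeeds if the guess is confirmed. Otherwise it fails, and finds $I_{T+1},\dots,I_{T+n^2}$ by sure tests at the cuts, with the same $w$.

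Since $|I_t|\ge s^{2t}\ge6^{-t}$, the probability that $x^*$ is within $7^{-t}$ of an endpoint of $I_t$ is at most $2(6/7)^t$. No tested point is interior to $I_{T+n^2}$. By the Borel–Cantelli lemma, for almost every $x^*$ all sufficiently late tests cost three evaluations. A late block then costs at most $n^2+8$ evaluations if it succeeds, and $O(n^2)$ if it fails. By Lemma 1 it remains to show that there are $o(T)$ failures.

Points compared in the step from $I_t$ are at most $2|I_t|$ apart. By (1), this step is made correctly unless $x^*$ is within $\varepsilon_t|I_t|$ of a cut of $I_t$, where

$$\varepsilon_t=2\sup_{\ell\le2|I_t|}|\kappa(\ell)-\tfrac12|\to0 .$$

Fix a rational $\varepsilon>0$. Any two consecutive steps at least halve the interval, so there is a $d$ such that $|I_{t+d}|\le\varepsilon|I_t|$ always. Let $E_t$ be the event that $I_{t+d}$ has a point within $\varepsilon|I_t|$ of a cut of $I_t$. It is determined by the first $t+d$ steps, and its probability given the first $t$ steps is at most $8\varepsilon$.

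Apply (3) along each residue class modulo $d$. For almost every $x^*$ and every rational $\varepsilon$, the times at which $E_t$ occurs have upper density at most $8\varepsilon$. The exceptional set does not involve $f$. Outside it, the times at which a step can go wrong have density zero for every $f\in\mathcal S_{\rm loc}$. Each failed block contains such a time. □

If the search starts from $[-\xi,2-\xi]$, with $\xi$ uniform on $[0,1]$, the renormalised minimiser has a density. This randomised version has rate $e^{-\rho}$ almost surely for *each* $f\in\mathcal S_{\rm loc}$.

*Slowly varying asymmetry.*

THEOREM 3: There is an algorithm, which only compares each new value with at most one stored value, such that $\limsup L_N^{1/N}\le1/2$ for every $f\in\mathcal V$, whatever its minimiser.

*Proof.* A block of level $n$ has four parts.

(i) Compare the two points that trisect the current interval, and delete a third of it. Let $J$ be the remaining interval and $L$ its length.

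(ii) Put $\ell=2^nL$. The point $x^*-\kappa(\ell)\ell$, where $f(a+\ell)-f(a)$ changes sign, lies in a known interval of length at most $2\ell$. Locate it in an interval of length at most $L$ by $n+1$ bisections, at two evaluations each. Since $x^*\in J$, this yields $\hat\kappa\in[0,1]$ with $|\hat\kappa-\kappa(\ell)|\le2^{-n}$.

(iii) Starting from $J$, perform $n$ rounds. A round receives an interval $[u,u+h]$ and bisects it $n$ times. To cut at $q$, it compares two points $a<b$ with $a+\hat\kappa(b-a)=q$, and keeps the left half if $f(a)<f(b)$, the right half otherwise. One of the points is fixed throughout the round: $a=u-h$ if $\hat\kappa\ge1/2$, and $b=u+2h$ if $\hat\kappa<1/2$. In both cases $h\le b-a\le4h$. At the end the interval is extended by $8\cdot2^{-n}h$ on each side, so that its length is $17\cdot2^{-n}h$.

(iv) Let $[u,v]$ be the last interval and $h$ its length. The block succeeds if $f(u-h)>f(u)$ and $f(v+h)>f(v)$. These inequalities imply $x^*\in[u-h,v+h]$, and the block returns the intersection of this interval with $J$. After a failure it returns $J$.

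The block costs at most $n^2+3n+8$ evaluations. A success multiplies the length by at most $3\cdot17^n2^{-n^2}$.

Fix $n$. All ratios $(b-a)/\ell$ in (iii) lie in a compact subset of $(0,\infty)$ that depends only on $n$. Since $f\in\mathcal V$, for small $L$ we have $|\kappa(b-a)-\hat\kappa|\le2\cdot2^{-n}$ throughout the block. By (1), each true cutting point is then within $8\cdot2^{-n}h$ of the intended one. Every round therefore returns an interval containing $x^*$, and the block succeeds.

Part (i) ensures that $L\to0$, so each level fails only finitely often. Lemma 1 gives $N\le T+o(T)$ and $\log(1/L_N)\ge T\log2-o(T)$. □

## 4. Lower bound for symmetric functions

THEOREM 4: For every algorithm and almost every $x^*$, there is a continuous $f\in\mathcal S$ with minimiser $x^*$ such that

$$\liminf_{N\to\infty}\Delta_N^{1/N}\ge\tfrac13 .$$

If the algorithm uses only the ranking of the values, this holds for all $f\in\mathcal S$ with minimiser $x^*$.

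By Fubini's theorem, the second assertion extends to randomised algorithms. The idea of the proof is that an evaluation can make many cuts only if earlier points lie close together, and that such points lose their usefulness as the interval shrinks. We account for this by a potential, as in amortised analysis.

*Gaps and the potential.*

Consider first an algorithm that uses only the ranking, and let $x^*$ be uniform on $[0,1]$. The points that the algorithm can ever evaluate form a countable set. We exclude these points and their pairwise midpoints as values of $x^*$.

Let $Y_n$ be the set of the first $n$ evaluation points, and let $\mathcal F_n$ be generated by their ranking. Given $\mathcal F_n$, the minimiser is uniform on an interval $I_n$, of length $L_n$, with the following property:

$$\text{no midpoint of two distinct points of } Y_n \text{ is interior to } I_n. \tag{5}$$

A *gap* is half the distance between two neighbouring points of $Y_n$. With $x_+=\max(x,0)$, define

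$$\Phi_n=\sum_{\text{gaps } g}\Big(1-\frac g{L_n}\Big)_+ .$$

Write $\phi(g)$ for the summand. At fixed $L_n$, a new point either adds one gap or splits a gap $g'+g''$ into $g'$ and $g''$. By convexity, $\phi(g')+\phi(g'')-\phi(g'+g'')\le\phi(0)=1$. Shrinking the interval increases no term. Hence $\Phi_{n+1}-\Phi_n\le1$.

We truncate large decreases, in order to control variances. Put $K=\lceil n^{1/4}\rceil$, $z=3/2$, and

$$V_n=\max(\Phi_{n+1}-\Phi_n,\,-K-1),\qquad X_n=\log\frac{L_n}{L_{n+1}}+V_n\log z .$$

LEMMA 2: There is an absolute constant $n_0$ such that $\mathrm E[X_n\mid\mathcal F_n]\le\log3$ for $n\ge n_0$.

*Proof.* Renormalise $I_n$ to $[0,1]$ and let $y$ be the next point. If $y\in Y_n$ then $X_n=0$. Otherwise its midpoints with $Y_n$ make $k$ cuts $q_1<\dots<q_k$. These divide $[0,1]$ into pieces of lengths $p_0,\dots,p_k$, from left to right. The conditional mean of $\log(L_n/L_{n+1})$ is $H=-\sum p_i\log p_i$. If $k\le1$, the mean of $X_n$ is at most $\log2+\log z=\log3$. Assume from now on that $k\ge2$.

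*New gaps.* Write $q_i=(a_i+y)/2$, where $a_1<\dots<a_k$ are consecutive points of $Y_n$. They all lie on one side of $y$. Indeed, $a_i<y<a_j$ would put $(a_i+a_j)/2$ between $q_i$ and $q_j$, contrary to (5). After a reflection we may assume $a_k<y$.

Let $y^-\ge a_k$ be the left neighbour of $y$ in $Y_n$. The midpoint of $a_{k-1}$ and $y^-$ is less than $q_{k-1}$, so by (5) it is at most 0. Therefore

$$(y-y^-)/2\ge\sigma,\qquad\text{where }\ \sigma=q_{k-1}=p_0+\dots+p_{k-2}.$$

If $y$ has a right neighbour $y^+$, then similarly $(a_1+y^+)/2\ge1$, and so $(y^+-y)/2\ge1-p_0$.

A gap $g$ contributes $\sum_i(p_i-g)_+$ to the conditional mean of $\Phi_{n+1}$. The new gaps thus contribute at most

$$U=(p_{k-1}-\sigma)_++(p_k-\sigma)_++(2p_0-1)_+ .$$

*Old gaps.* For $1\le l\le k-1$, the length $p_l=(a_{l+1}-a_l)/2$ is itself a gap. The mean change of its term in the potential is

$$\sum_i(p_i-p_l)_+-(1-p_l)=-\sum_{i\ne l}\min(p_i,p_l). \tag{6}$$

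Let $b_1\ge b_2\ge\cdots$ be the lengths $p_1,\dots,p_{k-2}$ in decreasing order. Select the gap $p_{k-1}$ and the gaps $b_j$ with $j\le K$. Consider the sum of the terms of the new gaps and the changes in the terms of the selected gaps. It is at least $-K-1$. It is also at least $\Phi_{n+1}-\Phi_n$, since no other term increases. Hence it is at least $V_n$.

Let $P_1,P_2,P_3$ denote $p_0,p_{k-1},p_k$ in an order to be chosen. Summing (6) over the selected gaps gives

$$\mathrm E[V_n\mid\mathcal F_n]\le M-\sum_{j\le K}\Big(2(j-1)b_j+\sum_{i=1}^3\min(P_i,b_j)\Big)-K\sum_{j>K}b_j, \tag{7}$$

where

$$M=U-\min(p_0,p_{k-1})-\min(p_{k-1},p_k)-\sum_{j\le K}\min(p_{k-1},b_j).$$

*A linear bound for $M$.* For a suitable order of the $P_i$,

$$M\le u_1P_1+u_2P_2+u_3P_3+u\sum_{j\le K}b_j, \tag{8}$$

with coefficients from one row of Table 2.

| row | $(u_1,u_2,u_3)$ | $u$ | $z^{u_1}+z^{u_2}+z^{u_3}+\frac8{15}z^u$ |
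|---|---|---|---|
| 1 | $(0,0,-2)$ | $0$ | $134/45$ |
| 2 | $(0,-1,-1)$ | $0$ | $43/15$ |
| 3 | $(1,-1,-2)$ | $-1$ | $89/30$ |
| 4 | $(1,0,-3)$ | $-3$ | $2393/810$ |

TABLE 2. Coefficients in (8). Every entry of the last column is below 2.98.

To see this, recall that $\sigma=p_0+\sum b_j$ and distinguish five cases.

- If $U=0$, the first two minima in $M$ give row 1 or row 2.
- If $p_0>1/2$, then $U=p_0-p_k-p_{k-1}-\sum b_j$ and the first minimum is $p_{k-1}$. This gives row 3.
- If $p_k>\sigma\ge p_{k-1}$, then $U=p_k-p_0-\sum b_j$. The second minimum is $p_{k-1}$, and the first is $p_0$ or $p_{k-1}$. This gives row 3.
- If $p_{k-1}>\sigma\ge p_k$, then $U=p_{k-1}-p_0-\sum b_j$, and the first two minima are $p_0$ and $p_k$. This gives row 3.
- If $p_{k-1},p_k>\sigma$, then $U=p_{k-1}+p_k-2p_0-2\sum b_j$. The first minimum is $p_0$, and $\min(p_{k-1},b_j)=b_j$. This gives row 4.

*The entropy bound.* Jensen's inequality gives, for any real $w_i$,

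$$H+\log z\sum_i w_ip_i\le\log\sum_i z^{w_i}. \tag{9}$$

Let $j_i$ be the number of $j\le K$ with $b_j>P_i$. Then

$$\sum_{j\le K}\min(P_i,b_j)=j_iP_i+\sum_{j_i<j\le K}b_j.$$

Combining (7), (8) and (9), we obtain $\mathrm E[X_n\mid\mathcal F_n]\le\log(Z+nz^{-K})$, where

$$Z=\sum_{i=1}^3z^{u_i-j_i}+\sum_{j=1}^\infty z^{\,u-2(j-1)-\#\{i:\ j_i<j\}} .$$

Replace $j_1,j_2,j_3$ by zero, in this order. When $j_i$ is replaced, the first sum gains

$$(1-z^{-1})\sum_{j=1}^{j_i}z^{u_i-(j-1)},$$

and the second loses at most

$$(1-z^{-1})\sum_{j=1}^{j_i}z^{u-(i-1)-2(j-1)}.$$

Every row of Table 2 satisfies $u_i\ge u-(i-1)$, so $Z$ does not decrease. Since $z^{-3}/(1-z^{-2})=8/15$, its final value is the last entry of the row. Thus $Z<2.98$. Finally, $nz^{-K}<0.02$ for large $n$. □

*Proof of Theorem 4.* We have $V_n^2\le(K+1)^2$, and $\sum p_i\log^2p_i\le C\sum\sqrt{p_i}\le C\sqrt{n+1}$ for an absolute constant $C$. Hence $\mathrm EX_n^2=O(\sqrt n)$, and (3) applies. Also $\sum_{n<N}V_n\ge\Phi_N-\Phi_1\ge0$. Lemma 2 therefore gives

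$$\limsup_{N\to\infty}\frac1N\log\frac1{L_N}\le\log3\quad\text{almost surely.}$$

Given $\mathcal F_N$, the probability that $\Delta_N<L_N/N^2$ is at most $2/N^2$. The Borel–Cantelli lemma completes the proof for algorithms that use only the ranking.

Now take an algorithm that uses the values. We simulate it by one that uses the ranking. Before its $i^2$-th evaluation, for every $i$, insert an auxiliary evaluation at the $i$-th term of a fixed dense sequence in $\mathbb R$. Give each new point a fictitious value, equal to the mean of the fictitious values immediately below and above it in the ranking, with 0 or 1 used when one is missing. A repeated point keeps its value. Report the fictitious values of the requested points to the algorithm. Its first $N$ evaluations correspond to $N+O(\sqrt N)$ evaluations of the simulation, so the bound just proved applies to its estimates.

Fix $x^*$ outside the exceptional null set. The distances from $x^*$ to the evaluated points are dense in $(0,\infty)$. Consequently every interval between adjacent fictitious values, including the two end intervals, is eventually bisected. The map from distances to values is thus increasing, with dense image in $(0,1)$. It extends to an increasing homeomorphism $\psi:[0,\infty)\to[0,1)$. The simulated run is the true run on $f(y)=\psi(|y-x^*|)$. □

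## 5. More on lower bounds: wider classes

THEOREM 5: For every algorithm and almost every $x^*$:

(a) there is a continuous unimodal $f$ with minimiser $x^*$ and $\kappa(\ell)\to0$, for which $\liminf\Delta_N^{1/N}\ge1/2$;

(b) there is a continuous unimodal $f$ with minimiser $x^*$, for which $\liminf\Delta_N^{1/N}\ge\lambda$.

*Proof.* We use the counting argument of Pronzato, Wynn and Zhigljavsky (1995). If a point $y_n=y_n(x^*)$ takes only $O(\Lambda^n)$ values as $x^*$ varies, then the Borel–Cantelli lemma gives, for almost every $x^*$,

$$|y_n-x^*|\ge\Lambda^{-n}n^{-2}\quad\text{for all large } n. \tag{10}$$

In both parts we construct $f$ during the run. At each stage it is already defined outside a bracket $(a,b)$ containing $x^*$. Initially the bracket is $(-1,2)$, and outside it $f(y)=2+\operatorname{dist}(y,[-1,2])$. Whenever an endpoint moves, $f$ is interpolated linearly between its old and new positions. Finally we set $f(x^*)=0$. Only countably many points can ever occur in the construction, and we exclude them as values of $x^*$.

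Before the $i^2$-th evaluation of the algorithm we insert two auxiliary evaluations, at the points that trisect the bracket. At most one of them stays in its interior, so the bracket shrinks to at most $2/3$ of its length. Let $n=N+O(\sqrt N)$ count all evaluations, and let $(a_n,b_n)$ be the bracket after $n$ of them. For some $\gamma>0$ and all large $n$,

$$b_n-a_n\le e^{-\gamma\sqrt n}. \tag{11}$$

(a) Suppose that the $n$-th point $y_n$ lies in the bracket. If $y_n<x^*$, set $f(y_n)=1/n$ and move $a$ to $y_n$. If $y_n>x^*$, set $f(y_n)=2^{-n}$ and move $b$ to $y_n$. By (11), the resulting function is continuous and unimodal. There are at most $2^n$ histories of length $n$, so (10) gives the bound on $\Delta_N$.

It remains to examine $\kappa$. By (10), for almost every $x^*$ there is a $\delta>0$ with $|y_n-x^*|\ge\delta3^{-n}$ for all $n$. For small $\ell$, take the largest $n$ with $\delta3^{-n}\ge\ell$. Then $b_n=y_m$ for some $m\le n$, so $b_n\ge x^*+\ell$. By (11), $\delta3^{-m}\le e^{-\gamma\sqrt n}$, so $m\ge\gamma'\sqrt n$ for a constant $\gamma'>0$. Hence

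$$f(x^*+\ell)\le2^{-\gamma'\sqrt n}.$$

On the other side, (11) gives $a_j\ge x^*-\ell^2$ for some $j=O(n^2)$, and so $f(x^*-\ell^2)\ge1/j$. For small $\ell$ it follows that $f(x^*-\ell^2)>f(x^*-\ell^2+\ell)$. By (1), $\kappa(\ell)\le\ell$.

(b) Here $f$ is also defined at one point $e\in(a,b)$, with $0<v=f(e)<\min(f(a),f(b))$. Initially $e=1/2$ and $v=1$. Suppose that the next point $y$ lies in $(e,b)$. The case $y\in(a,e)$ is its mirror image.

- If $x^*>e$, set $f(y)=v/2$ and replace $(a,e,b)$ by $(e,y,b)$.
- If $x^*<e$, set $f(y)=\min\big(2v,(v+f(b))/2\big)$ and replace $(a,e,b)$ by $(a,e,y)$.

By (11), each of $a,e,b$ moves infinitely often, so $v\to0$. A new endpoint has a value at most twice the current $v$. The resulting function is therefore continuous and unimodal.

Call a history *closed* if it has disclosed on which side of the current $e$ the minimiser lies, and *open* otherwise. A closed history has one continuation. An open history has either one continuation, or one open and one closed continuation. This is the Fibonacci count underlying Goldstein and Reingold (1993).

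Give open histories weight 1 and closed ones weight $\lambda$. Since $1+\lambda=1/\lambda$, each evaluation multiplies the total weight by at most $1/\lambda$. There are thus at most $\lambda^{-n-1}$ histories of length $n$, and (10) gives the result. □

Theorems 2 and 4 give the inequalities in Theorem 1, and Theorems 3 and 5(a) give $r(\mathcal V)=1/2$. The Golden Section algorithm has rate $\lambda$ on every unimodal function, so Theorem 5(b) gives $r(\mathcal U)=\lambda$.
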